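# The Cavity Master Equation: oscillations and chaos for some detailed-balance dynamics of the ferromagnetic model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cavity Master Equation (CME) approximates the continuous-time dynamics of spins on a sparse graph. For all rates obeying detailed balance, the fixed points of Belief Propagation are stationary states of the CME. We show that this cannot be improved to a statement of convergence, even for the uniform Ising ferromagnet in its paramagnetic phase. We first study a one-parameter family of facilitated rates for which equilibrium is the only stationary state. Above a sharp stability threshold, on every bipartite regular graph, the magnetizations of the CME have no limit if the two sides start with different magnetizations. On random regular and Erdős–Rényi graphs of large enough connectivity, almost no solution converges. We then show that every smooth flow without rest points on a closed manifold occurs, up to an arbitrarily small $C^1$ error, as a small local attractor of the CME. This holds on random regular graphs of large degree, with detailed-balance rates that distinguish between neighbours. Attractive rates, such as Glauber's, are free of these effects.

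## I. Introduction

A Hamiltonian determines the equilibrium of a spin system but says little about the way there. Detailed balance fixes only the ratio between the rate of a move and the rate of its reverse. For the Master Equation this freedom does not affect the final state, because the relative entropy decreases for every such choice of rates. An approximate closure need not inherit this property.

The Cavity Master Equation (CME) of Aurell, Del Ferraro, Domínguez and Mulet [1] is a closure designed for sparse graphs and arbitrary local rates. Domínguez, Machado and Mulet [2] related its long time behaviour to Belief Propagation (BP). Assuming of the rates only detailed balance, they identified the stationary solutions of the CME that satisfy detailed balance with the fixed points of BP. For Glauber rates they also checked numerically that such a solution is reached. Finer closures were later developed in [3, 4].

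To our knowledge it has remained open whether the CME relaxes for every rule obeying detailed balance. Related work points both ways. Hu and Ramanan proved an H-theorem for a Markovian closure of interacting diffusions on regular trees [5]. On the other hand, Aurell and Mahmoudi saw a discrete-time cavity scheme oscillate for diluted spin glasses at low temperature [6], and moment closures can produce spurious oscillations in chemical kinetics [7].

In this work we answer the question in the negative, for equal ferromagnetic couplings and above the critical temperature. We first show that convergence does hold for attractive rates. We then give a simple rule for which the identification of [2] holds in its strongest form, with a single stationary state equal to the BP solution, and for which the CME can still fail to converge. Finally we show that, on regular graphs of large degree, detailed balance permits an approximation of any flow without rest points. Realizing prescribed dynamics inside a class of equations is an idea of Smale and Poláčik [8, 9], and we follow Torres de Lizaur [10] in combining polynomial approximation with the persistence of invariant manifolds. The difficulty particular to the CME is that each message is coupled to one travelling in the opposite direction, which has to be damped.

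## II. The Model Dynamics

### A. Rates and cavity equations

Take spins $\sigma_i=\pm1$ on a finite simple graph with $N$ vertices, with Boltzmann weight $\exp(\beta\sum_{\langle ij\rangle}\sigma_i\sigma_j)$. Unless stated otherwise $\beta\ge0$. We write $\theta=\tanh\beta$, $c_i=|\partial i|$ and $S_i=\sum_{k\in\partial i}\sigma_k$. Positive nearest-neighbour flip rates obey detailed balance exactly when

$$
r_i(\sigma_i,\sigma_{\partial i})=\tfrac12(\cosh\beta)^{c_i-2}\,g_i(\sigma_{\partial i})\,e^{-\beta\sigma_iS_i}
\tag{1}
$$

for some positive functions $g_i$. The constant in front is a convenient normalization. Glauber rates correspond to $g_i\propto1/\cosh\beta S_i$.

On $d$-regular graphs the paramagnetic phase is $(d-1)\theta<1$. There the spectral gap and the modified log-Sobolev constant of continuous-time Glauber dynamics are bounded below uniformly in $N$ [11, 12]. By comparison of Dirichlet forms, the same holds for (1) if the $g_i$ are bounded below uniformly. In all our examples on regular graphs, the exact relative entropy per spin therefore decays exponentially, uniformly in $N$.

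The CME evolves a conditional probability $p_{ij}(\sigma_i|\sigma_j)$ on each directed edge:

$$
\dot p_{ij}(\sigma_i|\sigma_j)=-R_{ij}(\sigma_i,\sigma_j)\,p_{ij}(\sigma_i|\sigma_j)+R_{ij}(-\sigma_i,\sigma_j)\,p_{ij}(-\sigma_i|\sigma_j),
\tag{2}
$$

$$
R_{ij}(\sigma_i,\sigma_j)=\sum_{\sigma_{\partial i\setminus j}}r_i(\sigma_i,\sigma_{\partial i})\prod_{k\in\partial i\setminus j}p_{ki}(\sigma_k|\sigma_i).
$$

The single-site probability $(1+m_i\sigma_i)/2$ obeys the same equation with the sum and product taken over all of $\partial i$. To start from independent spins means to set $p_{ij}(\sigma_i|\sigma_j)=(1+m_i\sigma_i)/2$ at $t=0$.

We parametrize the cavity probabilities by messages $w_{ij}(s)\in[-1,1]$, $s=\pm1$:

$$
p_{ij}(\sigma|s)=\frac{(1+\theta\sigma s)(1+\sigma w_{ij}(s))}{2(1+\theta s\,w_{ij}(s))}.
$$

The paramagnetic BP solution is $w=0$. Let $\hat g_i(x)$ be the average of $g_i$ over independent spins with means $x_k$, and put

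$$
G^\pm_{ij}(s)=\frac{\hat g_i\big(x_j=s,\ x_k=w_{ki}(\pm)\text{ for }k\ne j\big)}{\prod_{k\in\partial i\setminus j}(1\pm\theta w_{ki}(\pm))}.
$$

Since $1+\theta\sigma=e^{\beta\sigma}/\cosh\beta$, we have $R_{ij}(\pm,s)=e^{\mp\beta s}G^\pm_{ij}(s)/(2\cosh\beta)$. The mean of $p_{ij}(\cdot|s)$ is $(\theta s+w)/(1+\theta sw)$, whose derivative in $w$ is $(1-\theta^2)/(1+\theta sw)^2$. Equation (2) becomes

$$
\dot w_{ij}(s)=\frac{1+\theta s\,w_{ij}(s)}2\Big[(1-w_{ij}(s))\,G^-_{ij}(s)-(1+w_{ij}(s))\,G^+_{ij}(s)\Big].
\tag{3}
$$

In the same way

$$
\dot m_i=\frac{1-\theta^2}2\Big[(1-m_i)G_i^--(1+m_i)G_i^+\Big],
\tag{4}
$$

where $G_i^\pm$ is defined like $G^\pm_{ij}$ but uses the messages from all of $\partial i$.

A state is stationary when

$$
\frac{1+w_{ij}(s)}{1-w_{ij}(s)}=\frac{G^-_{ij}(s)}{G^+_{ij}(s)}.
\tag{5}
$$

If the incoming messages do not depend on $s$, then $\hat g_i$ cancels and (5) reduces to the BP equation

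$$
\operatorname{artanh}w_{ij}=\sum_{k\in\partial i\setminus j}\operatorname{artanh}(\theta w_{ki}).
\tag{6}
$$

This is the connection found in [2].

### B. Attractive rates

Rates are *attractive* if $r_i(+,\cdot)$ is non-increasing and $r_i(-,\cdot)$ is non-decreasing in the neighbouring spins. Glauber and Metropolis rates are attractive, and this accounts for the convergence observed in [2].

**Proposition 1.** *For attractive rates (1), the CME started from the fully magnetized state converges to the greatest BP fixed point. If BP has only one fixed point, every solution converges to it.*

*Proof.* System (2) is cooperative in the variables $p_{ij}(+|s)$, so it preserves their order [13]. The solution started at the top therefore decreases to the greatest stationary state $\bar w$.

Let $W_{ij}=\max_s\bar w_{ij}(s)$. The right side of (5) is non-decreasing in the incoming messages. Replacing them by $W$ gives $W\le\mathrm{BP}(W)$, where $\mathrm{BP}$ is the monotone map defined by (6). Iterating this map shows that $W\le w^+$, its greatest fixed point. As $w^+$ is stationary for the CME, also $w^+\le\bar w$, so $\bar w=w^+$. The same argument applies from the bottom, and every solution lies between these two. ∎

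## III. Facilitated Dynamics: a Unique Fixed Point That Is Not Reached

In this section we take

$$
g_i=\prod_{k\in\partial i}(1+a\sigma_k),\qquad |a|<1.
\tag{7}
$$

Turning one neighbour up multiplies the attempt frequency by $(1+a)/(1-a)$. This is a soft version of the kinetic facilitation of Fredrickson and Andersen [14]. We find the stationary states in III A, and treat bipartite graphs in III B and random graphs in III C.

**Theorem 2.** *Consider the CME with the rates (1), (7).*

*(i) On every graph and for every real $\beta$, its stationary states are exactly the BP fixed points.*

*(ii) Let the graph be $d$-regular, with $d\ge3$ and $(d-1)|\theta|<1$, where $\beta$ may have either sign. Then $w=0$ is the only stationary state. It is linearly stable if $(d-1)(a^2-\theta)<2$. If instead*

$$
(d-1)(a^2-\theta)>2,
\tag{8}
$$

*the graph is bipartite, and the spins start independent with magnetizations $m_{\rm L}\ne m_{\rm R}$ on its two sides, then no $m_i(t)$ has a limit as $t\to\infty$.*

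*(iii) Let $\beta\ge0$ and let the graph be one of the following:*

- *uniformly random $d$-regular, with $(d-1)\theta<1$ and $\sqrt{d-1}\,(a^2-\theta)>2$;*
- *Erdős–Rényi of mean connectivity $\lambda\ge\lambda_0$, with $\lambda\theta<1$ and $\sqrt\lambda\,(a^2-\theta)>14$, where $\lambda_0$ is an absolute constant.*

*With probability tending to one as $N\to\infty$, $w=0$ is the only stationary state, and $w(t)$ has no limit for Lebesgue-almost every $w(0)$.*

For any fixed $a\neq0$, these instability conditions cover the whole paramagnetic phase once the connectivity is large enough. For $d=4$, condition (8) can already be met at each temperature above the critical one.

### A. Stationary states and their stability

For the rule (7),

$$
G^\pm_{ij}(s)=(1+as)\prod_{k\in\partial i\setminus j}\frac{1+a\,w_{ki}(\pm)}{1\pm\theta w_{ki}(\pm)}.
\tag{9}
$$

The right side of (5) does not depend on $s$. Hence no stationary message depends on $s$, and (5) reduces to (6). This proves (i).

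Let $B$ be the non-backtracking matrix, $(Bv)_{ij}=\sum_{k\in\partial i\setminus j}v_{ki}$, and let $\varrho(B)$ be its spectral radius. Equation (6) gives $|\operatorname{artanh}w|\le|\theta|\,B\,|\operatorname{artanh}w|$ entrywise. So $w=0$ is the only stationary state if $|\theta|\varrho(B)<1$. On a $d$-regular graph $\varrho(B)=d-1$.

The linearization of (3) at $w=0$ is

$$
\dot w(s)=(1+as)\Big[-w(s)+\frac{\theta-a}2Bw(+)+\frac{\theta+a}2Bw(-)\Big].
$$

Putting $B$ in triangular form leaves a $2\times2$ diagonal block for each eigenvalue $\mu$ of $B$. Its eigenvalues $z$ solve

$$
z^2+\big[2+\mu(a^2-\theta)\big]z+(1-a^2)(1-\mu\theta)=0.
\tag{10}
$$

The parameter $a$, which drops out of the stationary equations, can thus reverse the sign of the damping.

We shall use the Ihara–Bass formula [15]. For a graph with $E$ edges, adjacency matrix $A$ and degree matrix $\Delta$, it reads

$$
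\det(\mu-B)=(\mu^2-1)^{E-N}\det(\mu^2-\mu A+\Delta-I).
\tag{11}
$$

On a $d$-regular graph it shows that the non-real eigenvalues of $B$ satisfy $|\mu|^2=d-1$.

Suppose that $(d-1)|\theta|<1$ and $(d-1)(a^2-\theta)<2$. Then $|a^2-\theta|<2/(d-1)$. For real $\mu$ with $|\mu|\le d-1$, the coefficients of (10) are positive, so $\operatorname{Re}z<0$. For complex $\mu$ with $|\mu|^2\le d-1$, a root $z=i\omega$ with $\omega$ real would require

$$
\omega^4+2(1+a^2)\omega^2+(1-a^2)^2=|\mu|^2\big[(a^2-\theta)^2\omega^2+\theta^2(1-a^2)^2\big].
$$

This is impossible, because the right side is at most $2\omega^2+\frac12(1-a^2)^2$. At $\mu=0$ the roots are $-(1\pm a)$, so by continuity $\operatorname{Re}z<0$ throughout the disc. This proves the stability statement in (ii).

### B. Bipartite graphs

Now assume (8) and the initial condition of (ii). At all times the messages leaving the left side share one value $w_{\rm L}(s)$, and those leaving the right side share one value $w_{\rm R}(s)$. They solve a four-dimensional system, symmetric under ${\rm L}\leftrightarrow{\rm R}$, and initially $w_{\rm L}\ne w_{\rm R}$.

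At the origin the diagonal $w_{\rm L}=w_{\rm R}$ carries the block $\mu=d-1$. Its coefficients in (10) are positive, so both roots have negative real part. The antidiagonal carries the block $\mu=-(d-1)$. Its roots have positive sum by (8), and positive product, so both have positive real part.

The origin is therefore hyperbolic, with a two-dimensional stable manifold. The diagonal is invariant under the nonlinear flow, so near the origin it coincides with that manifold. A solution converging to the origin must then lie on the diagonal at some finite time. By uniqueness of solutions it lies there at all times, which ours does not. As there is no other stationary state, $w(t)$ has no limit.

Suppose now that $m_{\rm L}(t)\to m^*$. Take any complete orbit in the $\omega$-limit set of $(w_{\rm L},w_{\rm R},m_{\rm L})$. Along it $m_{\rm L}\equiv m^*$, so by (4) the ratio

$$
\frac{1+a\,w_{\rm R}(-)}{1-\theta w_{\rm R}(-)}\Big/\frac{1+a\,w_{\rm R}(+)}{1+\theta w_{\rm R}(+)}
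$$

is constant. By (3) and (9), each $w_{\rm L}(s)$ then solves an equation $\dot w=k(t)(w^*-w)$, with $w^*$ constant and $\inf k>0$. The only solution bounded on all of $\mathbb R$ is $w\equiv w^*$. So $w_{\rm L}$ is constant, and the same argument then makes $w_{\rm R}$ constant. The orbit is stationary and hence has $w=0$. This forces $w(t)\to0$, a contradiction. The right side is treated identically, which completes the proof of (ii).

The reduced system involves the graph only through $d$. The exact magnetizations tend to zero, so the error of the CME has a positive upper limit as $t\to\infty$ that is independent of the size and girth of the graph.

The fully magnetized start used in [2] can also fail. Take a ferromagnet with $(d-1)\theta<1$, and use the parameter $-a$ on the left side and $a$ on the right. Reversing the spins on the right turns this into rule (7) at inverse temperature $-\beta$, started from $m_{\rm L}=1$, $m_{\rm R}=-1$. Hence no local magnetization converges when $(d-1)(a^2+\theta)>2$.

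### C. Random graphs

Suppose that $B$ has an eigenvalue with

$$
-(a^2-\theta)\operatorname{Re}\mu>2.
\tag{12}
$$

The sum of the roots of (10) then has positive real part, so one root does. By the centre-stable manifold theorem [16], the points whose forward orbits stay near $w=0$ lie on a $C^1$ submanifold of positive codimension. A solution converging to $0$ lies on it at some integer time. The time-$n$ maps are local diffeomorphisms, so the initial conditions of such solutions form a null set. It remains to verify (12) and $\theta\varrho(B)<1$.

On a random $d$-regular graph the spectral distribution of $A$ converges to a law with support $[-2\sqrt{d-1},2\sqrt{d-1}]$ [17]. By (11), each eigenvalue of $A$ is the sum of two eigenvalues of $B$. So some $\mu$ has $\operatorname{Re}\mu\le-\sqrt{d-1}+o(1)$, and (12) follows.

On an Erdős–Rényi graph with $\lambda>1$, Bordenave, Lelarge and Massoulié [18] proved that, with high probability, one eigenvalue of $B$ equals $\lambda+o(1)$ and all the others have modulus at most $\sqrt\lambda+o(1)$. Thus $\theta\varrho(B)<1$. In Appendix A we show that for $\lambda\ge\lambda_0$ some eigenvalue has $\operatorname{Re}\mu\le-\sqrt\lambda/7$. This gives (12) and completes the proof of Theorem 2. ∎

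## IV. Long Time Dynamics: Prescribed Flows inside the CME

We now ask what the CME can do instead of converging. We construct the rates in IV A, choose their parameters in IV B, and prove stability against inhomogeneous perturbations in IV C.

The rates will distinguish between neighbours. An *$(n,D)$-labelling* of a regular graph is a family of $n$ edge-disjoint $2D$-regular spanning subgraphs, called colours, with two properties:

- each colour has second largest adjacency eigenvalue at most $0.9\cdot2D$;
- each colour is oriented so that $D$ arcs enter and $D$ arcs leave every vertex.

The remaining edges are uncoloured.

For fixed $D\ge2$ and $d\ge2nD$, a random $d$-regular graph has such a labelling with high probability. Indeed, it is contiguous to an edge-disjoint union of random regular graphs whose degrees add up to $d$ [19]. A random $2D$-regular graph has second eigenvalue at most $2\sqrt{2D-1}+o(1)$ with high probability [20]. An Euler tour supplies the orientation.

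**Theorem 3.** *Let $X$ be a smooth vector field without zeros on a closed connected manifold $M$, and let $\mathcal U$ be a $C^1$ neighbourhood of $X$. There are integers $n$ and $D\ge3$ with the following property.*

*For every $d\ge2nD$ and every $\beta\ge0$ with $(d-1)\theta<1$, there is one positive function $g$ of the labelled neighbouring spins, invariant under their global reversal, such that on every $d$-regular graph with an $(n,D)$-labelling the CME with rates (1), $g_i=g$, has a compact invariant $C^1$ manifold $\Sigma$ satisfying:*

*(a) $\Sigma$ attracts exponentially a neighbourhood of itself in the space of all messages;*

*(b) after a constant change of time unit, a $C^1$ diffeomorphism $\Sigma\to M$ carries the CME to a vector field in $\mathcal U$.*

Taking $M$ to be a circle gives a stable limit cycle. For those rates no function of the messages can decrease strictly along all non-stationary solutions, so the CME has no general H-theorem. Taking $X$ to be the geodesic flow of a closed hyperbolic surface, which is structurally stable [21], gives an attractor with a dense orbit and positive topological entropy. A field with zeros is covered after taking its product with a rotation of the circle.

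### A. Formalism

Write $w_{ij}(s)=u_{ij}+s\delta_{ij}$. If $g$ is even, the flow (3) commutes with $w(s)\mapsto-w(-s)$, so the subspace $u=0$ is invariant. On it (3) reads

$$
\dot\delta_{ij}=-\frac{1+\theta\delta_{ij}}{\prod_{k\in\partial i\setminus j}(1+\theta\delta_{ki})}\Big[\hat g\,\delta_{ij}+\frac{\partial\hat g}{\partial x_j}\Big]_{x_j=0,\ x_k=\delta_{ki}}.
\tag{13}
$$

Let $Y$ be an odd polynomial vector field on $\mathbb R^n$, to be chosen later. Fix an odd $D\ge\deg Y+2$. For small $\varepsilon>0$ and each colour $\alpha$ define

$$
\phi_\alpha(q)=q_\alpha-\frac{q_\alpha^D}{D}+\varepsilon^{D-1}Y_\alpha(q/\varepsilon).
\tag{14}
$$

The last term is a polynomial in $q$ with coefficients $O(\varepsilon)$.

In each monomial of $\phi_\alpha$, replace every factor $q_\gamma^k$ by the average of all products of $k$ distinct spins among the $D$ in-neighbours of colour $\gamma$. This gives an odd function $f_\alpha$ of the spins of the in-neighbours. Its average over independent spins with means $q_\gamma$ is $\phi_\alpha(q)$.

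At $\varepsilon=0$ we have $f_\alpha=(\sum_k\sigma_k-\prod_k\sigma_k)/D$, with $k$ ranging over the in-neighbours of colour $\alpha$. Its modulus is $1-1/D$ when these spins agree, and at most $(D-2+1)/D$ otherwise. Hence $|f_\alpha|<1$ for small $\varepsilon$, and

$$
g=\prod_{\text{out-neighbours }j}\big(1-\sigma_jf_{\alpha(j)}\big)
\tag{15}
$$

is positive and even. Here $\alpha(j)$ is the colour of the arc to $j$.

Let $\mathcal H$ be the $2n$-dimensional space of states with $u=0$ in which $\delta$ equals $q_\alpha$ along every arc of colour $\alpha$, equals $b_\alpha$ against every such arc, and vanishes on uncoloured edges. It is invariant, because all vertices see the same inputs, $g$ is symmetric in neighbours of the same type, and $g$ ignores uncoloured neighbours. The flow on $\mathcal H$ does not depend on the graph.

We evaluate (13) on $\mathcal H$. For any neighbour $j$ we have $\hat g=1+O(|b|)$. If $j$ is an out-neighbour of colour $\alpha$, then $\partial_j\hat g=-\phi_\alpha(q)+O(|b|)$. If $j$ is an in-neighbour of colour $\alpha$, each of the $D$ out-neighbours of colour $\gamma$ contributes $-b_\gamma D^{-1}\partial\phi_\gamma/\partial q_\alpha$ to $\partial_j\hat g$, and the remainder is $O(|b|^2)$. Thus

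$$
\dot q_\alpha=\nu_\alpha(q)\big[\phi_\alpha(q)-q_\alpha\big]+O(|b|),\qquad
\dot b_\alpha=\nu_\alpha(q)\Big[\sum_\gamma\frac{\partial\phi_\gamma}{\partial q_\alpha}b_\gamma-b_\alpha\Big]+O(|b|^2),
$$

where $\nu_\alpha(q)=(1+\theta q_\alpha)\prod_\gamma(1+\theta q_\gamma)^{-D}$. The remainders are smooth in $(q,b,\varepsilon)$.

Substitute $q=\varepsilon y$, $b=\varepsilon^DP$ and $\tau=\varepsilon^{D-2}t$. The two remainders become $O(\varepsilon)$ and $O(\varepsilon^2)$, and $\nu_\alpha=1+O(\varepsilon)$. As $\varepsilon\to0$, the vector field on $\mathcal H$ therefore converges in $C^1$ on compact sets to

$$
\frac{dy}{d\tau}=Y(y),\qquad\frac{dP}{d\tau}=Y'(y)^{\mathsf T}P,
\tag{16}
$$

where $Y'$ is the Jacobian matrix.

### B. Damping the backward messages

The forward messages in (16) follow whichever field we choose, but the backward ones are driven by its transposed Jacobian. We must make that second equation contract even when nearby orbits of $X$ separate. The curvature of an embedding of $M$ allows this.

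**Lemma 4.** *There are an embedding $M\subset\{y_1=1\}\subset\mathbb R^n$ and a smooth extension $Y_*$ of $X$ to a neighbourhood of $M$ with the following property. For the system (16) with $Y=Y_*$, the linearized flow contracts the normal bundle of $M\times\{0\}$ exponentially, at a rate greater than every rate of contraction or expansion along $M$.*

*Proof.* Embed $M$ in a Euclidean space and compose with $x\mapsto(1,x,x\otimes x)$. Let $\mathrm{II}$ be the second fundamental form of the result. A mixed second derivative of this embedding, in tangent directions $v$ and $v'$, has the form

$$
(0,\ \xi,\ \xi\otimes x+x\otimes\xi+v\otimes v'+v'\otimes v).
$$

It can be tangent only if $v\otimes v'+v'\otimes v=0$. So $\mathrm{II}(v,v')\ne0$ whenever $v,v'\ne0$.

Let $T$ and $Q$ be the orthogonal projectors on the tangent and normal spaces. Define $hv=\mathrm{II}(X,Tv)$. Since $X$ has no zeros and $M$ is compact, $|hv|\ge h_0|v|$ for tangent $v$, with $h_0>0$.

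Take any smooth extension $Y_0$ of $X$, and put $A_0=Y_0'$ and $K_0=\max_M\|A_0\|$. Below, dots denote derivatives along the flow of $X$. For tangent $v$,

$$
QA_0v=hv,\qquad\dot Tv=hv.
\tag{17}
$$

The first identity is the Gauss formula. The second follows by differentiating $Tv=v$ for a tangent field along an orbit.

Let $\pi$ be the nearest-point projection on $M$. For constants $\ell,\kappa>0$ set

$$
Y_*(y)=Y_0(y)-\kappa\,(Q+\ell h^{\mathsf T})_{\pi(y)}\,(y-\pi(y)).
$$

On $M$ we have $Y_*=X$ and $Y_*'=A_0-\kappa(Q+\ell h^{\mathsf T})$. The added term vanishes on tangent vectors, so tangential rates are at most $K_0$. At $P=0$ the linearization of (16) separates into variations of $y$ and of $P$.

The normal part $\xi$ of a variation of $y$ satisfies $\frac12\frac{d}{d\tau}|\xi|^2\le(K_0-\kappa)|\xi|^2$, because the contributions of its tangent part cancel by (17).

For $P$, introduce the tangent vector $v=TP$ and the normal vector $e=QP+\ell hv$. Together they determine $P$, and $\dot P=A_0^{\mathsf T}P-\kappa e$. Using (17),

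$$
\tfrac12\tfrac{d}{d\tau}|v|^2=\langle\dot Tv+A_0v,P\rangle=\langle A_0v,v\rangle-2\ell|hv|^2+2\langle hv,e\rangle.
$$

Since $e=(Q+\ell h)P$ and $(Q+\ell h)e=e$, we also have

$$
\tfrac12\tfrac{d}{d\tau}|e|^2\le-\kappa|e|^2+C_\ell\,|e|\,(|v|+|e|),
$$

with $C_\ell$ independent of $\kappa$. Choose $\ell$ so that $2\ell h_0^2\ge2K_0+2$, and then take $\kappa$ large enough to absorb the cross terms. Both $|\xi|$ and $(|v|^2+|e|^2)^{1/2}$ then decay at rate at least $K_0+1$. ∎

We now apply Fenichel's theorem [22]. It concerns a closed invariant manifold whose normal bundle contracts exponentially and faster than its tangent bundle. Every sufficiently $C^1$-close vector field has a $C^1$-close invariant manifold with the same property.

The sets $M$ and $-M$ are disjoint, so $Y_*$, restricted to a small neighbourhood of $M$, extends to a smooth odd field on $\mathbb R^n$. Approximate this field in $C^2$ by a polynomial on a centred ball containing $M$, and let $Y$ be the odd part of the polynomial. This fixes $n$ and $D$ independently of $d$ and $\beta$.

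If the approximation is close enough and $\varepsilon$ is small, the rescaled CME on $\mathcal H$ has an invariant manifold $\Sigma$ that is $C^1$-close to $M\times\{0\}$ and normally contracting within $\mathcal H$. The map $(y,P)\mapsto\pi(y)$ restricts to a diffeomorphism $\Sigma\to M$, and it carries the vector field on $\Sigma$ into $\mathcal U$. This proves (b).

### C. Stability on the whole graph

It remains to control perturbations that leave $\mathcal H$, with an $\varepsilon$ independent of $N$. Let $L$ be the linearization of (3) at $w=0$ for $\varepsilon=0$. Since $g$ is even and $\hat g(0)=1$, it reads

$$
\dot u=-u+\theta Bu,\qquad\dot\delta_{ij}=-\delta_{ij}-\sum_{k\in\partial i\setminus j}C_{jk}\,\delta_{ki},
$$

where $C_{jk}$ is the average of $g\sigma_j\sigma_k$ over uniform spins. We use Euclidean norms. As $\|B\|\le d-1$, the $u$ block decays at rate at least $1-(d-1)\theta>0$.

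From (15), $C_{jk}=0$ if $j$ or $k$ is uncoloured or if both are in-neighbours. Between an in-neighbour and an out-neighbour, $C_{jk}$ is $-1/D$ if their colours agree and $0$ otherwise.

The $\delta$ block is therefore triangular: backward messages drive forward ones, but not conversely. Its diagonal blocks are $-I$ on uncoloured edges and, for each colour, $K-I$ on forward messages and $K^{\mathsf T}-I$ on backward messages. Here $K=UV$, where $V$ averages over the arcs entering a vertex, and $U$ copies the value at a vertex to the arcs leaving it.

Both $U$ and $V$ send constants to constants and zero-sum vectors to zero-sum vectors, and $\|U\|\|V\|=1$. The symmetric part of $VU$ is the adjacency matrix of the colour divided by $2D$. On zero-sum vectors we thus have $\|e^{sVU}\|\le e^{0.9s}$, and so

$$
\big\|e^{t(K-I)}\big\|=e^{-t}\Big\|I+U\int_0^te^{sVU}ds\,V\Big\|\le2e^{-t/10}.
$$

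The same bound holds for the transpose. Passing to the quotient by $\mathcal H$ removes exactly the constant vectors of these blocks. On that quotient, therefore, $\|e^{tL}\|\le C_0e^{-\eta t}$, where $C_0$ and $\eta>0$ depend only on $n,D,d,\beta$.

Now take $\varepsilon>0$. On $\Sigma$ all messages are $O(\varepsilon)$, so each entry of the Jacobian of (3) differs from that of $L$ by $O(\varepsilon)$. Each row and column has at most $2d$ entries that can be nonzero, so the difference has operator norm $O(\varepsilon)$, uniformly in $N$. Both matrices preserve $\mathcal H$. By Gronwall's inequality, the linearized flow along $\Sigma$ contracts the quotient at rate $\eta/2$ once $\varepsilon$ is small, independently of the graph.

The flow on the full normal bundle of $\Sigma$ is block triangular. One diagonal block is the normal flow within $\mathcal H$ and the other is the flow on the quotient. Both contract exponentially, so for some time $t_0$ the whole normal flow has norm at most $1/4$. A first-order expansion at the nearest point of $\Sigma$ shows that the time-$t_0$ map at least halves the distance to $\Sigma$ in a neighbourhood of it. This proves (a) and completes the proof of Theorem 3. ∎

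## V. Conclusions

We have examined how far the link between the CME and Belief Propagation found in [2] extends to long times. For attractive rates it becomes a convergence theorem. Detailed balance alone is not enough, even for a ferromagnet in its paramagnetic phase. With facilitated rates the CME can have the correct equilibrium as its only stationary state and still never settle. With rates that distinguish between neighbours it can have stable limit cycles and chaotic attractors, while the exact dynamics relaxes exponentially fast.

The two constructions have different limitations. Theorem 2 uses an elementary rule and affects the magnetizations, but we have not shown that its oscillations are periodic. Theorem 3 determines the motion, but its attractor is small, concerns the pair probabilities, and is only shown to attract a neighbourhood that may depend on the graph. Both results are about the original CME. Whether the finer closures of [3, 4] restore convergence is left open.

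## Appendix A

Here we prove the spectral estimate used in III C: for $\lambda\ge\lambda_0$, the matrix $B$ of an Erdős–Rényi graph has, with high probability, an eigenvalue with $\operatorname{Re}\mu\le-\sqrt\lambda/7$.

The closed walks counted by $\operatorname{tr}B^k$ lie in the 2-core, so passing to the 2-core preserves the nonzero spectrum, with multiplicities. Let the core have $N'$ vertices, $E'$ edges and degrees $c_i'\ge2$.

With high probability the core contains all but a fraction $O(\lambda e^{-\lambda})$ of the vertices [23]. Each vertex removed in forming it takes at most one edge with it. By the Poisson tail of the degrees, all but a fraction $e^{-\Omega(\lambda)}$ of the core vertices then have $c_i'-1\ge0.95\lambda$. For $\lambda_0$ large this gives, with high probability,

$$
\prod_i(c_i'-1)^{1/N'}\ge0.9\lambda,\qquad 2E'\le1.1\lambda N'.
$$

Consider the $2N'$ roots of the last determinant in (11), written for the core. They are eigenvalues of $B$, and they form the spectrum of $\begin{pmatrix}A&I-\Delta\\ I&0\end{pmatrix}$. Therefore

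$$
\sum\mu=0,\qquad\sum\mu^2=2N'-2E',\qquad\prod\mu=\prod_i(c_i'-1).
$$

The inequality of arithmetic and geometric means gives $\sum|\mu|^2\ge1.8\lambda N'$. Writing $x=\operatorname{Re}\mu$, we obtain

$$
\sum x^2=\tfrac12\Big(\sum|\mu|^2+\sum\mu^2\Big)\ge0.35\lambda N'.
\tag{A1}
$$

By [18], every root has $x\le1.1\sqrt\lambda$, except for at most one, which equals $\lambda+o(1)$. Suppose that every root had $x>-\sqrt\lambda/7$. Summing $(x+\sqrt\lambda/7)(1.1\sqrt\lambda-x)\ge0$ over the non-exceptional roots, and using $\sum x=0$, would give

$$
\sum x^2\le\frac{2.2}{7}\lambda N'+O(\lambda^2).
$$

Since $2.2/7<0.35$, this contradicts (A1) for large $N$. ∎
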